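# AN EXACT CRITERION FOR CYCLING OF STABLE LINEAR MULTISTEP ALGORITHMS FOR VARIATIONAL INEQUALITIES INVOLVING QUASI-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Strongly stable linear multistep algorithms with constant coefficients are studied for quasi-monotone variational inequalities whose Minty problem need not be solvable. A dichotomy is proved. If each step is, up to start-up terms, a proximal step from a convex combination of earlier iterates, then every bounded orbit in a real Hilbert space has square-summable residuals. Every other algorithm of this class has, for every step size, a periodic orbit of non-solutions for some 1-Lipschitz quasi-monotone operator on a ball of $\mathbb R^5$. The second alternative includes all explicit schemes in the class. For the inertial forward-backward algorithm of Ofoedu, Otika, Araka and Ibeh, with any constant step size and constant inertia in $[0,1)$, such cycles occur in the plane. The relaxed inertial proximal algorithm with inertia $\theta\in[0,1)$ and relaxation $\rho>0$ avoids them exactly when $\rho\le(1-\theta)^2/(1+\theta)^2$.

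2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15, 65L06.

*Key words and phrases.* Quasi-monotone operator, Minty problem, linear multistep method, inertia, periodic orbit.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A:C\to H$ is an operator. The *variational inequality problem* asks for a point of

$$S=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\tag{1.1}$$

and the *Minty problem* asks for a point of

$$S_M=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.\tag{1.2}$$

These sets coincide when $A$ is continuous and pseudo-monotone. When $A$ is only quasi-monotone, $S_M$ may be empty although $S$ is not (see [3, 17]).

Many methods for (1.1) use one value of $A$ per iteration, including those of Popov [13], Malitsky [10], and Malitsky and Tam [11]. Following Izuchukwu *et al.* [8], Ofoedu *et al.* [12] discretized a dynamical system to obtain

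$$x_{n+1}=P_C\big(x_n+\theta_n(x_n-x_{n-1})-\gamma_nAx_n-\gamma_{n-1}(Ax_n-Ax_{n-1})\big).\tag{1.3}$$

The convergence theorems for quasi-monotone operators in [8, 9, 17] assume $S_M\ne\emptyset$. The standing assumption in [12] is only $S\ne\emptyset$, although the proof there starts from a point of $S_M$.

Recent sharpness results concern large parameters. Shehu [14] showed that the bound $1/(2L)$ of [11] is sharp for monotone inclusions; see also [15] for the method of [10]. Huang and Zhang [7] gave sufficient conditions for projection methods that can hold when $S_M=\emptyset$. These results leave the following questions open.

**Question 1.** Can small constant parameters in (1.3) make up for the absence of a Minty solution, at least when $C$ is compact?

**Question 2.** If not, can this be achieved with other coefficients, more inertial terms, or more past values of $A$?

**Question 3.** Exactly which stable linear multistep discretizations, explicit or implicit, work under quasi-monotonicity alone?

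We answer Questions 1 and 2 in the negative. Theorem 4.4 answers Question 3 by a sign condition on one power series, and Theorem 4.5 gives planar cycles for (1.3).

Related sign conditions, and the resulting order barrier, are classical in the study of unconditional positivity and contractivity; see Bolley and Crouzeix [4] and Spijker [16]. Our induction on pairs of indices is in the spirit of Crandall and Liggett [5]. Goujaud *et al.* [6] used the idea of prescribing a rotationally symmetric cycle and fitting a problem to it for the heavy-ball method.

## 2. PRELIMINARIES

We write $P_C$ for the metric projection and $N_C(x)$ for the normal cone. The operator $A$ is *quasi-monotone* if $\langle Ay,x-y\rangle>0$ implies $\langle Ax,x-y\rangle\ge0$. Equivalently, for all $x,y$ in its domain,

$$\langle -Ax,y-x\rangle\ge0\quad\text{or}\quad\langle -Ay,x-y\rangle\ge0.\tag{2.1}$$

Let $a(z)=\sum a_jz^j$ and $b(z)=\sum b_jz^j$ be real polynomials with $a_0=1$. We call $(a,b)$ a *stable pair* if

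(a) $z=1$ is a simple zero of $a$, and $a$ has no other zero with $|z|\le1$;

(b) $w:=-b(1)/a'(1)>0$.

These conditions express strong zero-stability and consistency up to a positive change of time scale. Write

$$\frac{b(z)}{a(z)}=\sum_{j\ge0}c_jz^j,\qquad l(z)=\sum_{j\ge0}l_jz^j,\quad l_j=w-c_j.$$

If $b_0\neq0$, define $\alpha_j$ by

$$\frac{b_0\,a(z)}{b(z)}=1-\sum_{j\ge1}\alpha_jz^j.$$

The criterion of this paper is

$$b_0>0\quad\text{and}\quad\alpha_j\ge0\ \text{ for all }j\ge1.\tag{P}$$

In the following lemmas, $(a,b)$ is a stable pair.

**Lemma 2.1.** There is $\lambda>1$ with $\sum|l_j|\lambda^j<\infty$. If $\{v_n\}_{n\in\mathbb Z}$ is bounded and $Z_n-Z_{n-1}=wv_n$, then $x_n=Z_n-\sum_{j\ge0}l_jv_{n-j}$ satisfies $\sum a_jx_{n-j}=\sum b_jv_{n-j}$ for all $n$.

*Proof.* The rational function $l=w/(1-z)-b/a$ has no pole in the closed unit disc. Write $a=(1-z)\tilde a$ and read $z$ as the backward shift. Then $ax=(w\tilde a-al)v=bv$. □

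**Lemma 2.2.** If (P) holds, then $\sum\alpha_j=1$, every $c_j$ is nonnegative, and $b$ has no zero with $|z|\le1$.

*Proof.* Suppose that $\alpha(z)=\sum\alpha_jz^j$ has radius of convergence at most $1$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. Here that point is a pole. Thus $\alpha(z)=1$, and hence $a(z)=0$, for some $z\in(0,1)$, which is impossible.

So $b_0a=(1-\alpha)b$ holds on a disc of radius greater than $1$. Since $b(1)\ne0$, the first and third assertions follow. The second follows from $b/a=b_0/(1-\alpha)$. □

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Let $\Pi$ be the path formed by the oriented segments $[0,e_1]$ and $[e_1,e_2]$.

**Lemma 2.3.** Suppose (P) fails. There are $m\ge0$ and vectors $p_n\in\mathbb R^2$, zero unless $0\le n\le m$, such that $\bar p=\sum p_n$ and $q_n=\sum_jc_jp_{n-j}$ satisfy:

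(i) $\langle\bar p,e_2\rangle<0$;

(ii) if $0\le n\le m$ and $r$ lies on a segment of $\Pi$ with direction $r'$, then $\langle p_n,r\rangle\ge0$ or $\langle q_n,r'\rangle\ge0$.

*Proof.* If $b_0\le0$, take $m=0$ and $p_0=-e_2$. Then $q_0=-b_0e_2$ has nonnegative inner product with both directions, $e_1$ and $e_2-e_1$.

Otherwise choose $m\geq 1$ with $\alpha_m<0$, and put

$$p_0=e_1,\qquad p_n=-\alpha_ne_1\quad(0<n<m),\qquad p_m=\alpha_me_2.$$

The definition of the $\alpha_j$ gives

$$q_0=b_0e_1,\qquad q_n=0\quad(0<n<m),\qquad q_m=b_0\alpha_m(e_1+e_2).$$

On the first segment, $\langle q_n,e_1\rangle\ge0$ for $n<m$, and $\langle p_m,r\rangle=0$. On the second, $\langle p_0,r\rangle\ge0$, and $\langle q_n,e_2-e_1\rangle=0$ for $1\le n\le m$. Finally, $\langle\bar p,e_2\rangle=\alpha_m<0$. □

## 3. METHOD AND DERIVED ALGORITHM

The points of $S$ are the equilibria of $\dot x\in-Ax-N_C(x)$. Discretizing this inclusion with a stable pair gives the following scheme.

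**Algorithm 1.**

1. Choose $\gamma>0$ and the finitely many starting values $x_n,v_n$, $n\le0$, required below. Set $n:=1$.
2. Find $x_n\in C$ and $v_n\in H$ such that
$$\sum_ja_jx_{n-j}=\sum_jb_jv_{n-j},\qquad v_n\in-\gamma Ax_n-N_C(x_n).\tag{3.1}$$
3. Increase $n$ by one and return to 2.

An infinite sequence so generated is an *orbit*. It *starts at rest* if $x_n=x_0$ and $v_n=0$ for $n\le0$. The number $\|v_n\|/\gamma$ is a residual, since

$$\langle Ax_n,y-x_n\rangle\ge-\gamma^{-1}\|v_n\|\,\|y-x_n\|\qquad(y\in C).\tag{3.2}$$

If $A$ is $L$-Lipschitz and $0<\gamma b_0L<1$, the contraction principle shows that Step 2 has exactly one solution.

An orbit in the interior of $C$ has $v_n=-\gamma Ax_n$. It is therefore also an orbit of the projected scheme

$$x_n=P_C\Big(-\sum_{j\ge1}a_jx_{n-j}-\gamma\sum_{j\ge0}b_jAx_{n-j}\Big).\tag{3.3}$$

All our cycles lie in the interior, so the negative results hold for both (3.1) and (3.3). The positive result concerns (3.1).

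With $\theta_n\equiv\theta\in[0,1)$ and $\gamma_n\equiv\gamma$, algorithm (1.3) is (3.3) for the stable pair

$$a=(1-z)(1-\theta z),\qquad b=2z-z^2.\tag{3.4}$$

## 4. MAIN RESULTS

### 4.1. Square-summable residuals.

**Lemma 4.1.** Let $(a,b)$ be a stable pair satisfying (P), and let $A$ be quasi-monotone. If an orbit has $D=\operatorname{diam}\{x_n:n\ge0\}<\infty$, then $\sum\|v_n\|^2<\infty$. If it also starts at rest, then

$$\sum_{n\ge1}\|v_n\|^2\le\frac{D^2}{b_0w}.$$

*Proof.* By (3.1) and $a(1)=0$, the series

$$a(z)\sum_{n\ge1}(x_n-x_0)z^n-b(z)\sum_{n\ge1}v_nz^n$$

is a polynomial, which vanishes for a start at rest. Multiply it by $b_0/b(z)$, and redefine $x_n=x_0$ for $n<0$. Lemma 2.2 gives

$$x_n=\sum_{j\ge1}\alpha_jx_{n-j}+b_0v_n+\varepsilon_n\quad(n\ge1),\qquad\sum\|\varepsilon_n\|<\infty,\tag{4.1}$$

with $\varepsilon_n=0$ for a start at rest.

Put $f_n=h_n=0$ for $n\le0$. For $n\ge1$, put

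$$f_n=b_0^2\|v_n\|^2+\sum_j\alpha_jf_{n-j},\qquad h_n=h_{n-1}+2D\|\varepsilon_n\|+\|\varepsilon_n\|^2.$$

Fix $N$ such that $f=\max_{n\le N}f_n>0$; if there is none, the proof is finished. For $n,k\le N$, define

$$\Psi(n,k)=\|x_n-x_k\|^2+\frac{f_nf_k}{f}-h_n-h_k.$$

Let $1\le n,k\le N$. By (2.1) and the definition of $N_C$, we may assume, after exchanging $n$ and $k$, that $\langle v_n,x_k-x_n\rangle\ge0$. Then (4.1) and convexity give

$$\begin{aligned}\|x_n-x_k\|^2+b_0^2\|v_n\|^2&\le\|x_n-b_0v_n-x_k\|^2\\&\le\sum_j\alpha_j\|x_{n-j}-x_k\|^2+h_n-h_{n-1}.\end{aligned}$$

Since $f_k\le f$ and $h_n$ is nondecreasing, it follows that

$$\Psi(n,k)\le\sum_j\alpha_j\Psi(n-j,k).$$

The function $\Psi$ is symmetric, and $\Psi\le D^2$ when either index is nonpositive. Induction on $n+k$ therefore gives $\Psi\le D^2$ throughout.

Taking $n=k$ with $f_n=f$, we get $f\le D^2+2\sup_nh_n$, independently of $N$. Finally,

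$$f_n=b_0\sum_{j=1}^nc_{n-j}\|v_j\|^2,$$

and $0\le c_j\to w$. Fatou's lemma proves both assertions. □

### 4.2. Winding a track into a cycle.

For the constructions we normalize $w=1$. Replacing $(b,\gamma)$ by $(b/w,w\gamma)$ changes neither the points $x_n$ nor (P).

A *track* in $\mathbb R\times\mathbb R^d$, $d\ge0$, consists of $M$-periodic sequences $s_n\in(0,1]$ and $Y_n\in\mathbb R^d$, and numbers $\zeta_n$ with $\zeta_n-\zeta_{n-1}=s_n$. Put

$$\Lambda=\sum_{n=1}^Ms_n,\qquad\sigma_n=\frac{Y_n-Y_{n-1}}{s_n},$$

$$\xi_n=\zeta_n-\sum_jl_js_{n-j},\qquad y_n=Y_n-\sum_jl_js_{n-j}\sigma_{n-j}.$$

Thus $(\xi_n,y_n)$ are the points that Lemma 2.1 assigns to the velocities $s_n(1,\sigma_n)$. They satisfy $\xi_{n+M}=\xi_n+\Lambda$ and $y_{n+M}=y_n$.

The track is *$\delta$-admissible* if the following hold.

(T1) The sequence $\xi_n$ is strictly increasing, and both $|s_n-s_{n-1}|$ and $\|\sigma_n-\sigma_{n-1}\|$ are at most $\delta(\xi_n-\xi_{n-1})$.

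(T2) All $\sigma_n$ and all slopes $(y_n-y_{n-1})/(\xi_n-\xi_{n-1})$ lie in a convex set $\Omega\ni0$ of diameter at most $3/2$.

(T3) There is an $M$-periodic real sequence $g_n$ such that the numbers

$$F_{n,k}=\xi_n+\Lambda/2-\xi_k+\langle\sigma_n,y_k-y_n\rangle-g_n$$

satisfy $\max\{F_{n,k},F_{k,n+M}\}\ge0$ for all $n,k\in\mathbb Z$, and

$$\sum_{n=1}^Ms_ng_n>E:=\sum_{n=1}^Ms_n(2\xi_n-\zeta_n-\zeta_{n-1}).$$

We shall wind the track around a large circle. Conditions (T1) and (T2) will give (2.1) for nearby points. Condition (T3) will give it for nearly opposite points and will allow the orbit to close.

**Lemma 4.2.** Let $\gamma,L>0$, and suppose that a $\delta$-admissible track in $\mathbb R\times\mathbb R^d$ exists for $\delta=\gamma L/3200$. Then there is a compactly supported, quasi-monotone, $L$-Lipschitz operator $A$ on $\mathbb R^{d+2}$ for which Algorithm 1, with $C=\mathbb R^{d+2}$, has a periodic orbit with $Ax_n\ne0$ for all $n$.

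*Proof.* Put $K=\gamma L/10$ and $\kappa=K/10$, so that $\delta=\kappa/32$. Subtract a constant $\mu>0$ from every $g_n$ so that $\sum_{n=1}^M s_ng_n=E$. Then

$$\max\{F_{n,k},F_{k,n+M}\}\ge\mu,\qquad\sum_{n=1}^Ms_n(\xi_n-g_n/2)=\Lambda\zeta_0+\Lambda^2/2.\tag{4.2}$$

Let $N$ be a large odd integer and $R=N\Lambda/(2\pi)$. In this proof the track is fixed and $N\to\infty$.

**Step 1: the orbit.** In $\mathbb C\times\mathbb R^d$, put

$$v_n=\Big(s_n\Big(i+\frac{g_n}{2R}\Big)e^{i\xi_n/R},\ s_n\sigma_n\Big).$$

By (4.2), the complex component of $v_1+\dots+v_M$ is

$$i\Lambda-\frac{\Lambda\zeta_0+\Lambda^2/2}{R}+O(R^{-2})=(e^{i\Lambda/R}-1)(R+i\zeta_0)+O(R^{-2}).$$

It therefore equals $(e^{i\Lambda/R}-1)z_0$ for some $z_0=R+i\zeta_0+O(1/R)$.

Apply Lemma 2.1 with $Z_0=(z_0,Y_0)$. Increasing $n$ by $M$ rotates $v_n$, $Z_n$ and $x_n$ through $2\pi/N$, so these sequences have period $NM$. Since $l_j$ decays geometrically,

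$$x_n=\big(R+i\xi_n+O(1/R),\,y_n\big)\qquad(1\le n\le M).$$

Use coordinates $x=((R+\varrho)e^{i\xi/R},y)$, with unit vectors $e_\xi,e_\varrho$. Then $x_n$ has coordinates $(\hat\xi_n,\hat\varrho_n,y_n)$, and

$$v_n=\hat s_n\Big(e_\xi+\frac{\hat g_n}{2R}e_\varrho+\hat\sigma_n\Big).$$

Here $\hat\varrho_n=O(1/R)$, and each other hatted quantity is within $O(1/R)$ of its unhatted counterpart.

**Step 2: the operator.** Let $s^*,\sigma^*,y^*$ be the $\Lambda$-periodic piecewise affine functions of $\xi$ that take the values $\hat s_n,\hat\sigma_n,y_n$ at the nodes $\hat\xi_n$. Write $u=(\xi,y)$ and $\nu=K\mu/2$, and define

$$\sigma(u)=\sigma^*(\xi)-\kappa(y-y^*(\xi)),$$

$$g(u)=\max_n\big\{\hat g_n+\nu\hat\varrho_n-\Gamma\|u-(\hat\xi_n,y_n)\|\big\}.$$

The constant $\Gamma$ is independent of $N$. It is large enough that the $n$th term is maximal at $(\hat\xi_n,y_n)$; Case 2 below imposes one more lower bound on it. Set

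$$G=g(u)-\nu\varrho,\qquad V=e_\xi+\frac{G}{2R}e_\varrho+\sigma(u),$$

$$U=s^*(\xi)\big(1-K|\varrho|-K\|y-y^*(\xi)\|\big)_+V,\qquad A=-U/\gamma.$$

Then $U(x_n)=v_n\ne0$, and $U$ is supported in the compact tube

$$T=\{|\varrho|\le1/K,\ \|y-y^*(\xi)\|\le1/K\}.$$

On $T$, the value $\sigma(u)$ is within $1/10+o(1)$ of $\Omega$, so $\|V\|\le2$. Up to $o(1)$, the local Lipschitz constants of $s^*$, the cutoff and $V$ are at most $\delta$, $3K$ and $\delta+2\kappa$, respectively. Hence $U$ is $10K$-Lipschitz for large $N$, and $A$ is $L$-Lipschitz.

**Step 3: quasi-monotonicity.** Suppose that (2.1) fails for infinitely many odd $N$. For these $N$ there are $x,x'\in T$ with

$$F=\langle V(x),x'-x\rangle<0,\qquad F'=\langle V(x'),x-x'\rangle<0.$$

Primes denote values at $x'$, and $\Delta$ denotes primed minus unprimed values. We may assume that the angle $\phi$ from $x$ to $x'$ lies in $[0,\pi]$. Then

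$$\begin{aligned}F&=(R+\varrho')\sin\phi+\frac G{2R}\big((R+\varrho')\cos\phi-R-\varrho\big)+\langle\sigma,\Delta y\rangle,\\F'&=-(R+\varrho)\sin\phi+\frac{G'}{2R}\big((R+\varrho)\cos\phi-R-\varrho'\big)-\langle\sigma',\Delta y\rangle.\end{aligned}\tag{4.3}$$

Since $F<0$, the quantity $R\sin\phi$ is bounded. Along a subsequence, one of two cases occurs.

**Case 1: $\Delta\xi=R\phi$ is bounded.** Adding the formulas (4.3) gives

$$F+F'=\Delta\varrho\sin\phi-\frac{\Delta G\,\Delta\varrho}{2R}-\langle\Delta\sigma,\Delta y\rangle+O(R^{-2}\|\Delta u\|^2).$$

Since $\Delta G=-\nu\Delta\varrho+O(\|\Delta u\|)$, Young's inequality yields

$$0>F+F'\ge\frac{\nu(\Delta\varrho)^2}{4R}-\langle\Delta\sigma,\Delta y\rangle-O(R^{-1}\|\Delta u\|^2).\tag{4.4}$$

Thus $\Delta u\ne0$ and $|\Delta\varrho|/R=O(R^{-1/2}\|\Delta u\|)$. Returning to (4.3), we obtain

$$\Delta\xi+\langle\sigma,\Delta y\rangle\le o(\|\Delta u\|),\qquad\Delta\xi+\langle\sigma',\Delta y\rangle\ge-o(\|\Delta u\|).$$

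Hence some $\tilde\sigma$ on the segment $[\sigma,\sigma']$ satisfies

$$\Delta\xi=-\langle\tilde\sigma,\Delta y\rangle+o(\|\Delta u\|).$$

In particular, $|\Delta\xi|\le2\|\Delta y\|$ and $\Delta y\ne0$.

Write $\Delta y^*=\bar\sigma\,\Delta\xi$, where $\bar\sigma$ is an average of slopes of $y^*$. By (T2), $\|\bar\sigma-\tilde\sigma\|\le1.7$ for large $N$, and so

$$\langle\tilde\sigma,\Delta y\rangle\langle\bar\sigma,\Delta y\rangle\ge-\tfrac14\langle\tilde\sigma-\bar\sigma,\Delta y\rangle^2\ge-0.73\|\Delta y\|^2.$$

Therefore

$$\begin{aligned}-\langle\Delta\sigma,\Delta y\rangle&=\kappa\big(\|\Delta y\|^2-\Delta\xi\langle\bar\sigma,\Delta y\rangle\big)-\langle\Delta\sigma^*,\Delta y\rangle\\&\ge(\kappa/4-4\delta)\|\Delta y\|^2\ge\frac\kappa{40}\|\Delta u\|^2.\end{aligned}$$

This contradicts (4.4) for large $N$.

**Case 2: $\tau=R(\pi-\phi)$ is bounded.** Since $N$ is odd, $\xi'$ is congruent to $\xi+\Lambda/2-\tau$ modulo $\Lambda$. Use this representative, take $\xi\in[0,\Lambda]$, and pass to a subsequence along which all coordinates converge.

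The functions $\sigma$ and $g$ converge uniformly to those built from the unhatted data, which we denote by the same letters. Since $|\nu\varrho|\le\mu/2$, the limit of (4.3) gives

$$\tau+\langle\sigma(u),y'-y\rangle\le g(u)+\frac\mu2,\qquad-\tau+\langle\sigma(u'),y-y'\rangle\le g(u')+\frac\mu2.\tag{4.5}$$

Add these inequalities and use $g\le\max_ng_n$. This bounds $g(u)$ and $g(u')$ from below, independently of $\Gamma$.

Let $n$ and $k$ attain the maxima defining $g(u)$ and $g(u')$. Then $g(u)\le g_n$ and $g(u')\le g_k$. Moreover, $u$ and $u'$ lie within $O(1/\Gamma)$ of $(\xi_n,y_n)$ and $(\xi_k,y_k)$, with a constant independent of $\Gamma$. Now (4.5) gives

$$\max\{F_{n,k},F_{k,n+M}\}\le\mu/2+O(1/\Gamma).$$

This contradicts (4.2) if $\Gamma$ was chosen large enough. □

### 4.3. Construction of tracks.

We first choose the speeds. Given $\delta>0$, fix $\lambda>1$ with

$$\lambda-1\le\delta/2,\qquad(\lambda-1)\sum|l_j|\lambda^j\le1/2.$$

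For fixed $m\ge0$, for $s_*\in(0,1)$ and for large $M$, put

$$s_n=\max\big\{s_*,\ \lambda^{-\operatorname{dist}(n,\{0,\dots,m\}+M\mathbb Z)}\big\}.\tag{4.6}$$

From now on, constants in $O(\cdot)$ are independent of $s_*$, of $M$, and of the parameter $\beta\in(0,1]$ introduced below. The symbol $o(1)$ refers to $M\to\infty$. Since $\Lambda\ge Ms_*$, we may assume $1/\Lambda\le s_*$.

Consecutive speeds have ratio between $1/\lambda$ and $\lambda$. Hence

$$\xi_n-\xi_{n-1}\ge s_n/2,\qquad|s_n-s_{n-1}|\le\delta(\xi_n-\xi_{n-1}),\qquad\xi_n-\zeta_n=O(s_n).\tag{4.7}$$

Summing the geometric parts of (4.6) also gives

$$\sum_{n=1}^Ms_n^2\le s_*\Lambda+O(1),\qquad E=O(s_*\Lambda+1).\tag{4.8}$$

**Lemma 4.3.** If (P) fails, then a $\delta$-admissible track in $\mathbb R\times\mathbb R^3$ exists for every $\delta>0$.

*Proof.* Take $m,p_n,q_n,\bar p$ from Lemma 2.3, the speeds (4.6), and $\zeta_0=0$. Put $t_n=\xi_n/\Lambda$. We shall choose $\beta$ small, then $s_*$ small, and then $M$ large.

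**Step 1: the track.** Let $\omega=1/100$. Fix a smooth $\frac12$-periodic function $\eta$ with $-\frac14\le\eta'\le1$, such that $\eta'(t)=1$ exactly when $\operatorname{dist}(t,\frac12\mathbb Z)\le3\omega$. Put

$$I_1=\tfrac12+[-2\omega,-\omega],\qquad I_2=\tfrac12+[4\omega,5\omega],\qquad I_3=[6\omega,7\omega].$$

Membership of $t_n$ or $t_k$ in an interval is understood modulo $1$.

Fix a smooth $1$-periodic curve $r:\mathbb R\to\mathbb R^2$ as follows. On $I_1$ it traverses $\Pi$ without backtracking, pausing at the corner. It equals $e_2$ between $I_1$ and $I_2$, returns to $0$ on $I_2$, and vanishes on the rest of $[0,1]$. Fix also a smooth function $\chi$ equal to $1$ on $(-\infty,6\omega]$ and to $0$ on $[7\omega,\infty)$.

For the $M$ indices with $-\frac12\le t_n<\frac12$, define

$$Y_n=\Big(\Lambda\eta(\zeta_n/\Lambda),\ \ \beta\Lambda r(\zeta_n/\Lambda)+\beta\chi(\zeta_n/\Lambda)\sum_{j\le n}p_j\Big),$$

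$$\tilde p_n=p_n+\Lambda^{-1}\chi'(t_n)\bar p,\qquad\tilde q_n=\chi(t_n)q_n.$$

Extend these three sequences periodically. The term containing $\chi$ in $Y_n$ vanishes near both ends of this range of indices.

Taylor's formula and (4.7) give

$$\begin{aligned}\sigma_n&=\big(\eta'(t_n),\ \beta r'(t_n)+\beta\tilde p_n\big)+O(s_n/\Lambda),\\y_n&=\big(\Lambda\eta(t_n),\ \beta\Lambda r(t_n)+\beta\tilde q_n\big)+O(1/\Lambda).\end{aligned}\tag{4.9}$$

The first line uses $s_n=1$ for $0\le n\le m$. For the second, insert the first into the definition of $y_n$. Then use $t_{n-j}=t_n+O(j/\Lambda)$, the geometric decay of $l_j$, and

$$q_n=\sum_{j\le n}p_j-\sum_jl_jp_{n-j}.$$

We have $p_n-p_{n-1}=O(s_n)$. Also $q_n=0$ for $n<0$, while $q_n-q_{n-1}=O(\lambda^{-n})=O(s_n)$ for $n\ge0$. Thus (4.7) and (4.9) show that

$$\|\sigma_n-\sigma_{n-1}\|\le(O(\beta)+o(1))s_n.$$

They also show that all vectors in (T2) lie within $O(\beta)+o(1)$ of $[-\frac14,1]\times\{0\}$. This proves (T1) and (T2), with $\Omega$ the $\frac18$-neighbourhood of that segment.

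**Step 2: the inequalities for pairs.** Put

$$g_n=\beta^2\big\langle r'(t_n),\ \mathbf 1_{I_2}(t_n)\bar p-\Lambda r(t_n)\big\rangle-Bs_n.$$

Both $\tilde p_n$ and $\tilde q_n$ vanish when $t_n$ is in the support of $r$. Moreover, $\tilde p_n=O(s_n)$ and $y_n=O(\Lambda)$. Substituting (4.9) therefore gives, for a sufficiently large constant $B=O(1)$,

$$F_{n,k}\ge\Lambda Q(t_n,t_k)+\beta^2T_{n,k}+s_n,\tag{4.10}$$

where

$$Q(t,t')=\int_{t'}^{t+1/2}\big(1-\eta'(t)\eta'(\tau)\big)\,d\tau,$$

$$T_{n,k}=\big\langle r'(t_n),\ \Lambda r(t_k)+\tilde q_k-\mathbf 1_{I_2}(t_n)\bar p\big\rangle+\Lambda\langle\tilde p_n,r(t_k)\rangle.$$

The pair condition in (T3) is unchanged when $(n,k)$ is replaced by $(k,n+M)$. We may thus assume $t_k\le t_n+\frac12$, and then

$$Q(t_n,t_k)\ge\int_{t_k}^{t_n+1/2}(1-|\eta'|)\ge0.$$

Suppose first that $[t_k,t_n+\frac12]$ contains an open interval of length $\omega$ on which $\eta'<1$. By compactness, $Q(t_n,t_k)$ is then at least a positive constant depending only on $\eta$. Since $T_{n,k}=O(\Lambda)$, we get $F_{n,k}\ge0$ for small $\beta$.

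Now suppose that there is no such interval. If $T_{n,k}=0$, then (4.10) suffices. Otherwise one of the following four cases occurs.

(i) $t_n\in I_1$. Then $t_k\in[-4\omega,-\omega]$, so $r(t_k)=\tilde q_k=0$ and $T_{n,k}=0$.

(ii) $t_n\in I_2$. Then $t_k\in[3\omega,5\omega]$, so $r(t_k)=0$ and $\tilde q_k=\bar p+o(1)$. Thus $T_{n,k}=o(1)$, and $F_{n,k}\ge0$ because $s_n\ge s_*$.

(iii) $t_n\in I_3$. Then $t_k\in\frac12+[5\omega,7\omega]$, so $r'(t_n)=r(t_k)=0$ and $T_{n,k}=0$.

(iv) After shifting both indices by a multiple of $M$, we have $0\le n\le m$. Then $|t_n|<\omega$ and $\frac12-4\omega\le t_k\le\frac12+\omega$. If $t_k<\frac12-2\omega$, then $T_{n,k}=0$. Otherwise $Q(t_n,t_k)=Q(t_k,t_n+1)=0$, and

$$T_{n,k}=\Lambda\langle p_n,r(t_k)\rangle,\qquad T_{k,n+M}=\langle q_n,r'(t_k)\rangle.$$

By Lemma 2.3(ii), one of these is nonnegative.

Thus $\max\{F_{n,k},F_{k,n+M}\}\ge0$ in every case.

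**Step 3: the inequality for the sum.** For a fixed smooth $1$-periodic function $f$, (4.7) gives

$$\sum_{n=1}^Ms_nf(t_n)=\Lambda\int_0^1f+O\Big(\Lambda^{-1}\sum_{n=1}^Ms_n^2\Big).$$

Apply this to $\langle r',r\rangle$, whose integral is $0$, and to $\mathbf 1_{I_2}\langle r',\bar p\rangle$, whose integral is $-\langle e_2,\bar p\rangle$. Using (4.8), we obtain

$$\sum_{n=1}^Ms_ng_n-E=-\beta^2\langle e_2,\bar p\rangle\Lambda+O(s_*\Lambda+1).$$

By Lemma 2.3(i), this is positive for small $s_*$ and large $M$. Hence (T3) holds. □

### 4.4. The criterion.

**Theorem 4.4.** *Let $(a,b)$ be a stable pair.*

*(i) Suppose (P) holds. For every $H$ and $C$, every quasi-monotone $A:C\to H$ and every $\gamma>0$, each bounded orbit of Algorithm 1 satisfies $\sum\|v_n\|^2<\infty$. If $A$ is continuous, every strong cluster point of such an orbit belongs to $S$.*

*(ii) Suppose (P) fails. For all $\gamma,L>0$ there are a quasi-monotone $L$-Lipschitz operator $A:\mathbb R^5\to\mathbb R^5$ and a closed ball $C$, with $S\ne\emptyset$, such that (3.1) and (3.3) have a periodic orbit in the interior of $C$ that does not meet $S$.*

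*Proof.* Part (i) follows from Lemma 4.1 and (3.2).

For (ii), combine Lemmas 4.2 and 4.3, and let $C$ be a ball whose interior contains the support of $A$. Then $C$ contains zeros of $A$, so $S\ne\emptyset$. An interior point at which $A$ does not vanish is not a solution. □

**Theorem 4.5.** *Let $\theta\in[0,1)$ and $\gamma,L>0$. There are a quasi-monotone $L$-Lipschitz operator $A:\mathbb R^2\to\mathbb R^2$ and a closed disc $C$, with $S\ne\emptyset$, such that (1.3) with $\theta_n\equiv\theta$ and $\gamma_n\equiv\gamma$ has a periodic orbit that does not meet $S$.*

*Proof.* As above, it suffices to find a $\delta$-admissible track with $d=0$ for every $\delta>0$. After normalization, the pair (3.4) has

$$l(z)=\frac1{1-z}\Big(1-\frac{(1-\theta)z(2-z)}{1-\theta z}\Big)>0\qquad(0<z<1).$$

Take the speeds (4.6) with $m=0$, and translate the track so that $\xi_0=0$. Conditions (T1) and (T2) hold, and

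$$\zeta_0=\sum_jl_js_{-j}=l(1/\lambda)+O(s_*)+o(1).$$

Put $g_n=\xi_n+\Lambda/2-\Lambda\lceil\xi_n/\Lambda\rceil$, so that $F_{n,k}=\Lambda\lceil\xi_n/\Lambda\rceil-\xi_k$. If $F_{n,k}<0$, then $\lceil\xi_k/\Lambda\rceil\ge\lceil\xi_n/\Lambda\rceil+1$, and hence $F_{k,n+M}\ge0$.

Finally, $g_n=\xi_n-\Lambda/2$ for $1\le n\le M$, which gives

$$\sum_{n=1}^Ms_ng_n-E=\Lambda\zeta_0-E/2.$$

By (4.8), this is positive for small $s_*$ and large $M$. □

## 5. EXAMPLES AND ILLUSTRATIONS

**Example 5.1 (explicit schemes).** If $b_0=0$, then (P) fails. Thus no fixed number of inertial terms or past operator values, with constant coefficients forming a stable pair, prevents cycling. Table 1 lists some instances. The auxiliary sequences in the methods of [10, 13] are periodic along our cycles, so all their projections are inactive on a sufficiently large ball.

| Method | $a(z)$ | $b(z)$ |
|---|---|---|
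| Popov [13]; Malitsky and Tam [11] | $1-z$ | $2z-z^2$ |
| (1.3), with reflection coefficient $\beta\gamma$, $\beta\in\mathbb R$ | $(1-z)(1-\theta z)$ | $(1+\beta)z-\beta z^2$ |
| Golden ratio algorithm [10], parameter $\varphi>1$ | $1-z$ | $z-z^2/\varphi$ |

TABLE 1. Constant-parameter methods covered by Theorem 4.4(ii).

**Example 5.2 (an order barrier).** A scheme with $w=1$ has order at least two when $a(e^{-h})/b(e^{-h})=h+O(h^3)$. Under (P), the coefficient of $h^2$ is

$$-\frac1{2b_0}\sum_jj^2\alpha_j<0.$$

Hence every stable pair of order at least two admits cycles. This includes the A-stable two-step backward differentiation formula.

**Example 5.3 (relaxed inertial proximal algorithm).** For $\theta\in[0,1)$ and $\rho>0$, consider the method studied for monotone operators in [2]:

$$\begin{cases}y_n=u_{n-1}+\theta(u_{n-1}-u_{n-2}),\\x_n=P_C(y_n-\gamma Ax_n),\\u_n=(1-\rho)y_n+\rho x_n.\end{cases}$$

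With $v_n=x_n-y_n$, this is Algorithm 1 for $a=(1-z)(1-\theta z)$ and $b=\rho+(1-\rho)a$. Conversely, an orbit of Algorithm 1 gives an orbit of this method through $u_n=x_n-(1-\rho)v_n$. We claim that (P) is equivalent to

$$\rho\le\Big(\frac{1-\theta}{1+\theta}\Big)^2.\tag{5.1}$$

Direct expansion gives $\alpha_2=\rho\big((1-\rho)(1+\theta)^2-\theta\big)$. For $\rho\ge1$ this is negative, except when $(\theta,\rho)=(0,1)$, where (P) holds.

For $\rho<1$, the number $\alpha_j$ is $\rho/(1-\rho)$ times the coefficient of $z^j$ in $1/b$. Write $b=(1-\mu_1z)(1-\mu_2z)$, so that

$$\mu_1+\mu_2=(1-\rho)(1+\theta),\qquad\mu_1\mu_2=(1-\rho)\theta.$$

If $\mu_1,\mu_2$ are real, they are nonnegative and (P) holds. Otherwise the coefficients of $1/b$ are $|\mu_1|^j\sin((j+1)\vartheta)/\sin\vartheta$ for some $\vartheta\in(0,\pi)$, and they change sign. The roots are real exactly when $(1-\rho)(1+\theta)^2\ge4\theta$, which is (5.1).

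In particular, when $\rho=1$, every inertia in $(0,1)$ admits cycles. For maximal monotone operators with a zero, the same method converges weakly whenever $0\le\theta<1/3$ [1].

**Remark 5.4.** For small $\theta$ and $\gamma L$, the example in Theorem 4.5 meets the stated hypotheses of [12, Lemma 4.2], yet none of its cluster points is a solution. Thus $S\ne\emptyset$ cannot take the place of $S_M\ne\emptyset$ there, however small the constant parameters are.

The further hypothesis $Ax\ne0$ in [12, Theorem 4.3] does not help when the operator is given only on the feasible set. Indeed, on $C\times\{0\}\subset\mathbb R^3$, the operator $(x,0)\mapsto(Ax,1)$ is quasi-monotone, Lipschitz and nowhere zero. It has the same solutions and the same cycle of (1.3).

Our results concern constant coefficients, and the counterexamples depend on the scheme and the step size. Theorem 4.4(i) does not assert convergence of the whole sequence, and we do not claim that dimension five is minimal in Theorem 4.4(ii).
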